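# Sure Screening without a Marginal Signal Condition in Ultrahigh Dimensional Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Refitted cross-validation estimates the error variance of a sparse additive model accurately if the preceding screening step keeps every active predictor. Existing guarantees for that step assume that each active predictor is marginally associated with the response. We show that, for distance correlation, this assumption follows from the usual density condition on the predictors. We determine the smallest possible distance covariance of an active predictor, up to constants in the exponent, as a function of the signal size, the sparsity and the error distribution. For normal errors and fixed sparsity, distance correlation screening retains every component whose oscillation exceeds a constant multiple of $(\log\log n)^3/(\log n)^2$, and no marginal screening rule improves on this order. The square of this quantity is the exact order of the worst-case error of refitted cross-validation. The quantity itself is the minimax rate for estimating one component when all other predictors are unobserved.

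**Key words:** Distance correlation, Feature screening, Omitted variables, Refitted cross-validation, Sparse additive model

## 1 Introduction

Inference for an ultrahigh dimensional regression usually begins by discarding most of the predictors. Fan, Guo and Hao (2012) showed that the error variance of a linear model can then be estimated by refitted cross-validation (RCV). Chen, Fan and Li (2018) extended RCV to additive models, screening by distance correlation (DC-SIS). Their theorems assume that screening retains all active predictors.

This sure screening property is ordinarily derived from a lower bound on marginal association. Such a bound is imposed on the covariance by Fan and Lv (2008), on the marginal regression function by Fan, Feng and Song (2011) and Klusowski and Tian (2021), and on the distance correlation by Li, Zhong and Zhu (2012). When the predictors are dependent, it is generally regarded as unavoidable. In a Gaussian linear model, for example, an active predictor can be exactly independent of the response.

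In this paper, we ask whether such cancellation can occur under the design condition of Stone (1985) and Chen, Fan and Li (2018), namely that the joint density is bounded above and below on a cube. It cannot. Given $X_j=x$, the largest possible value of the regression function is $f_j(x)$ plus a constant, however the predictors are correlated. This observation gives no guarantee for a finite sample, because extreme values are rare and are blurred by the error. Our main task is to find how nearly an active predictor can be hidden.

This paper makes three contributions. (a) We determine the worst-case marginal signal. For a component of oscillation $\delta$, fixed sparsity and normal errors, the smallest distance covariance is
$$\exp\{-\Theta(\delta^{-1/2}\log^{3/2}(1/\delta))\}.$$
The general formula covers every sparsity level and a wide class of errors. (b) We prove sure screening for DC-SIS and asymptotic normality for RCV with no marginal signal condition. We give matching impossibility results for all marginal rules. (c) We show that $f_j$ is identified by the law of $(X_j,Y)$ alone, and we find the minimax rate for estimating it from these two variables. To our knowledge, none of these results was previously available for dependent predictors.

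Several ideas have precedents. Identification from extremes is known in econometrics as identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). Howard and Pimentel (2021) showed that tests based on light tails can withstand any bounded amount of hidden confounding. Ma et al. (2024) obtained logarithmic rates for a normal mean under a bounded distortion of the density. Goldenshluger and Tsybakov (2004) studied the estimation of an endpoint from noisy data. In our problem the distorted law is unknown, is generated by smooth functions, and is observed only after convolution. Our positive results use the approximation of monomials by Newman and Rivlin (1976). Our negative results use a local form of moment matching (Lepski, Nemirovski and Spokoiny, 1999).

Section 2 describes the procedures and states the results. Section 3 evaluates them for particular error distributions, and Section 4 concludes. Proofs are in the Appendix.

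## 2 Marginal screening and error variance estimation

Consider $n$ independent observations from
$$Y=\sum_{j=1}^p f_j(X_j)+\varepsilon,\qquad \mathbf x=(X_1,\dots,X_p)^T\in[0,1]^p, \tag{2.1}$$
where $Ef_j(X_j)=0$. We measure the size of a component by $\operatorname{osc}(f_j)=\max f_j-\min f_j$.

### 2.1 Screening and refitting

A *marginal rule* applies one real-valued statistic to each sample $\{(X_{ij},Y_i)\}_{i\le n}$. It returns the set $\widehat{\mathcal D}$ of the $\widehat s$ indices with the largest values, breaking ties at random. DC-SIS uses the distance correlation of the empirical distribution (Székely, Rizzo and Bakirov, 2007). By Plancherel's theorem, the distance covariance of two real variables satisfies
$$\operatorname{dcov}^2(X_j,Y)=4\iint\Delta_j^2(x,y)\,dx\,dy,\qquad \Delta_j(x,y)=\operatorname{cov}\{1(X_j\le x),1(Y\le y)\}. \tag{2.2}$$
DC-SIS ranks the predictors by the empirical version of $\operatorname{dcov}^2(X_j,Y)/\operatorname{dcov}(X_j,X_j)$.

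RCV screens on one half of the sample. On the other half it fits the selected additive model by least squares, using $d_n$ B-splines with equally spaced knots for each predictor. The residual sum of squares is divided by $n/2$ minus the rank of the fit. The halves are then exchanged, and $\widehat\sigma^2_{\rm RCV}$ is the average of the two estimates. The spline degree is fixed and is at least the integer $d$ below.

### 2.2 Sampling properties

We use the following conditions.

**(C1)** The error $\varepsilon$ is independent of $\mathbf x$, with mean zero and variance $\sigma^2\le\bar\sigma^2$.

**(C2)** At most $s$ components are nonzero. For a fixed integer $d\ge1$, their derivatives of orders $1,\dots,d$ are bounded in absolute value by $L$.

**(C3)** The vector $\mathbf x$ has a positive density $g$. For a constant $\Gamma>1$,

- (a) $g(\mathbf x)\le\Gamma g(\mathbf x')$ whenever $\mathbf x$ and $\mathbf x'$ differ in one coordinate;
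- (b) $\operatorname{var}\{\sum_jh_j(X_j)\}\le\Gamma\sum_j\operatorname{var}\{h_j(X_j)\}$ for all bounded $h_j$.

Stone's condition $b\le g\le B$ implies (C3) with $\Gamma=B/b$. Unlike Stone's condition, (C3) also holds uniformly in $p$ for all independent predictors whose densities have common positive upper and lower bounds.

Unless stated otherwise, $c$, $C$ and $\delta_0$ are positive constants depending only on $d$, $L$, $\Gamma$ and $\bar\sigma$. Throughout, $0<\delta\le\delta_0$. Let $\varphi$ be the characteristic function of $\varepsilon$, and put $\varphi_*(T)=\min_{|t|\le T}|\varphi(t)|$. Define
$$\ell=\log(1/\delta),\qquad K=\sqrt{\ell/\delta},\qquad H(T)=s\ell+sK\log(1+K/T),$$
$$\mathcal H=\mathcal H(\delta,s)=\inf_{T>0}\{H(T)-\log\varphi_*(T)\}. \tag{2.3}$$
Here $H(T)$ is the cost, in the exponent, of detecting the component with frequencies up to $T$. The second term is the cost of removing the error at those frequencies. Since $\varphi_*(1/\bar\sigma)\ge1/2$, every error law in (C1) satisfies
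$$s\ell\le\mathcal H\le Cs\,\delta^{-1/2}\ell^{3/2}. \tag{2.4}$$

All of our positive results rest on the following lemma.

**Lemma 1.** *Let $A\ge1$. Let $W_0$ and $W_1$ take values in $[-As,0]$ and be independent of a variable $\varepsilon$ with characteristic function $\varphi$. Suppose that*
$$P(W_1\ge-s\delta)\ge\delta^{3s}\quad\text{and}\quad EG(W_0)\le A\,EG(W_1-\delta/2)$$
*for every nonnegative nondecreasing $G$. Then the distribution functions $F_i$ of $W_i+\varepsilon$ satisfy*
$$\|F_1-F_0\|_2\ge\varphi_*(T)e^{-CH(T)}\quad\text{for all }T>0.$$
*Here $C$ and $\delta_0$ depend only on $A$.*

**Theorem 1.** *Under (C1)–(C3), if $\operatorname{osc}(f_j)\ge\delta$, then $\operatorname{dcov}(X_j,Y)\ge e^{-C\mathcal H}$.*

The exponent cannot be improved, even under Stone's condition with $B/b$ close to one.

**Theorem 2.** *Let $2\le s\le p$, and fix an error law in (C1) with $|\varphi|$ nonincreasing on $[0,\infty)$. There is a model satisfying (C2) and $\sup g/\inf g\le\Gamma$ with the following properties.*

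*(i) The predictor $X_1$ is uniform and $f_1(x)=\delta(x-1/2)$. The predictors $X_{s+1},\dots,X_p$ are inactive, uniform, and independent of each other and of the rest.*

*(ii) $E(Y\mid X_1)=0$ and $\operatorname{dcov}(X_1,Y)\le e^{-c\mathcal H}$.*

*(iii) Let $P_0$ be the law of $(X_1,Y)$ obtained on replacing $f_1$ by $0$ and $g$ by $1$. If $\varphi$ is integrable, the law of $(X_1,Y)$ is within $C_\varphi e^{-c\mathcal H}$ of $P_0$ in total variation, where $C_\varphi$ may also depend on $\varphi$.*

We next turn to finite samples. Write $\mathcal D_\delta=\{j:\operatorname{osc}(f_j)\ge\delta\}$.

**Theorem 3.** *(i) Under (C1)–(C3), DC-SIS with $\widehat s\ge e^{C\mathcal H}$ satisfies*
$$P(\mathcal D_\delta\not\subset\widehat{\mathcal D})\le e^{C\mathcal H}\sqrt{\log(2p)/n}.$$
*(ii) In the model of Theorem 2 with integrable $\varphi$, every marginal rule satisfies*
$$P(1\in\widehat{\mathcal D})\le\frac{\widehat s}{p-s+1}+C_\varphi ne^{-c\mathcal H}.$$

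Thus the boundary of marginal screening lies at $\mathcal H\asymp\log n$. For fixed $s$ and normal errors, this corresponds to a signal of order
$$\delta_n=\frac{(\log\log n)^3}{(\log n)^2}.$$

**Theorem 4.** *Assume (C1)–(C3), with $s\ge2$ and the error law fixed.*

*(i) Suppose that $E\varepsilon^4<\infty$ and that the oscillations of the active components are bounded away from zero. Suppose also that $\log p=o(n)$, $\widehat s\to\infty$, $\widehat sd_n=o(n)$ and $nd_n^{-4d}\to0$. Then RCV with DC-SIS satisfies*
$$\sqrt n(\widehat\sigma^2_{\rm RCV}-\sigma^2)\xrightarrow{\mathcal L}N(0,E\varepsilon^4-\sigma^4).$$

*(ii) Suppose that the errors are normal with $\sigma>0$. For some $\tau>0$, let $\log p\le n^{1-\tau}$, $n^\tau\le\widehat s\le p/4$, $d_n\ge n^\tau$ and $\widehat sd_n\le n/4$. Then RCV with DC-SIS satisfies*
$$\sup_{f,g}E|\widehat\sigma^2_{\rm RCV}-\sigma^2|\asymp\delta_n^2,$$
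*where the supremum is over (C2) and (C3). The lower bound holds for RCV with any marginal rule.*

The pair $(X_1,Y)$ also determines the shape of $f_1$.

**Theorem 5.** *Fix $s\ge2$ and let $p\ge s$. Among estimators that use only $\{(X_{i1},Y_i)\}_{i\le n}$,*
$$\inf_{\widehat f_1}\ \sup\ E\|\widehat f_1-f_1\|_\infty\asymp\delta_n,$$
*where the supremum is over all models satisfying (C1)–(C3), with unknown error law. The lower bound holds even for known normal errors.*

**Remark 1.** We comment on the scope of these results.

(a) Theorem 1 has no analogue for screening by Pearson correlation or by marginal regression. By Theorem 2(ii), their population utilities can vanish for a component of fixed size.

(b) Additivity is needed. If $Y=\cos\{2\pi(X_1+X_2)\}+\varepsilon$ with independent uniform predictors, then each predictor is independent of $Y$.

(c) The lower bounds concern marginal rules only. They do not apply to iterated screening or to joint fitting, such as the group Lasso of Huang, Horowitz and Wei (2010).

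(d) Theorem 4(i) removes the sure screening assumption of Chen, Fan and Li (2018) for signals of fixed size. Theorem 4(ii) shows that the root $n$ rate is far from uniform over weak signals, although consistency is uniform.

## 3 Examples

### 3.1 Normal errors

For normal errors, $\mathcal H\asymp s\ell+\inf_T\{T^2+sK\log(1+K/T)\}$, with constants depending on $\sigma$. Hence
$$\mathcal H\asymp\begin{cases}sK\log(1+K/s),&s\le K,\\ s\ell+(sK^2)^{2/3},&s\ge K.\end{cases}\tag{3.1}$$
In the first case, $T=\sqrt{sK}$ gives the upper bound. The lower bound follows by separating the values of $T$ above and below $s^{1/4}K^{3/4}$. In the second case, the increasing and decreasing terms balance at $T=(sK^2)^{1/3}$.

For fixed $s$, (3.1) attains the upper bound in (2.4), so normal errors are least favorable. In particular, for each fixed $t>0$ and all large $n$,
$$\mathcal H(t\delta_n,s)\asymp t^{-1/2}\log n, \tag{3.2}$$
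with constants free of $t$.

### 3.2 Laplace errors and growing sparsity

For Laplace errors, taking $T=1/\delta$ gives $\mathcal H\asymp s\ell$. The worst-case distance covariance is then $\delta^{\Theta(s)}$.

Table 1 lists the resulting boundaries when $\log p\le n^{1-\tau}$ and $n^\tau\le\widehat s=o(p)$. By Theorem 3, DC-SIS succeeds above each boundary, and every marginal rule can fail below it, up to constants.

**Table 1.** Smallest oscillation that marginal screening is sure to retain

| Errors | Sparsity $s\ge2$ | Boundary |
|---|---|---|
| Normal | $s\asymp(\log n)^\kappa$, $0\le\kappa<1/2$ | $\delta\asymp s^2(\log\log n)^3/(\log n)^2$ |
| Normal | $s\asymp(\log n)^\kappa$, $1/2<\kappa<1$ | $\delta\asymp s\log\log n/(\log n)^{3/2}$ |
| Laplace | $s=o(\log n)$ | $\log(1/\delta)\asymp(\log n)/s$ |

For fixed $\delta$, (2.4) gives $\mathcal H\asymp s$. Under either error law, marginal screening can therefore be guaranteed for up to order $\log n$ active predictors, and no more.

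## 4 Discussions

In an additive model with Stone's design condition and independent errors, the marginal signal condition for DC-SIS is a consequence of the model. The signal it guarantees is small, and Theorem 2 shows that it cannot be enlarged. Our constants are not intended for numerical use, and their sharp values remain open. It would also be useful to know what survives when the error law depends on the predictors.

## Appendix: Proofs

We use two consequences of (C3)(a). First, the conditional density of one predictor given any set of the others lies in $[1/\Gamma,\Gamma]$. Second, the conditional densities of the remaining predictors given $X_j=x$ and given $X_j=x'$ have ratio at most $\Gamma^2$. We decrease $\delta_0$ when needed. Since $\mathcal H\ge s\ell$, fixed powers of $s$ and $1/\delta$ can be absorbed into $e^{C\mathcal H}$. The Chebyshev polynomial of degree $j$ is written $\mathsf T_j$.

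### A.1 Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Since $H(1/\delta)\le2s\ell\le2H(T)$ for every $T$, we may assume $T\le1/\delta$. Choose a large constant $B_1$ and then a large constant $B_2$, both depending only on $A$. Put $R=As$ and
$$r=\min\{R,\,4B_2^2s(K/T)^2\},\quad k=\lceil B_2K\sqrt{rs}\rceil,\quad \omega=\min(1/r,\,T/k),\quad N=\lceil B_1r/\delta\rceil.$$
If $r<R$, then $k\le Tr$, so $\omega=1/r$. In all cases,
$$r=\min(R,1/\omega)\ge s\delta\ell,\quad k\omega\le T,\quad k\le CsK\min(1,K/T),\quad 1\le\frac1{\omega r}\le1+\frac{CK}T. \tag{A.1}$$

*Step 1: a monotone test function.* Let $\zeta$ be the distribution function with density $(1-\cos u)/(\pi u^2)$. It is entire of exponential type one. Moreover $\zeta'\le1/6$ on $\mathbb R$ and $\zeta'\ge1/9$ on $[-2,0]$. Define
$$z(w)=\frac{\zeta(\omega w)-\zeta(-2\omega R)}{\zeta(0)-\zeta(-2\omega R)}.$$
The denominator lies in $[2\omega r/9,\ \omega r/2]$. Thus $z$ increases from $0$ to $1$ on $[-2R,0]$, and
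$$|z|\le\frac5{\omega r}\ \text{ and }\ 0\le z'\le\frac3{4r}\ \text{ on }\mathbb R,\qquad z'\ge\frac2{9r}\ \text{ on }[-2r,0].$$

Let $G=\max(z,0)^N$ and $\eta=\delta^{4s}$. On $[-s\delta,0]$ we have $z\ge e^{-s\delta/r}$, so $G\ge e^{-2B_1s}\ge\delta^s$. Hence $EG(W_1)\ge\eta$.

For $w\in[-r,0]$, we have $z(w-\delta/2)\le\{1-\delta/(9r)\}z(w)$, and therefore
$$G(w-\delta/2)\le e^{-B_1/9}G(w)\le G(w)/(2A).$$
For $w\le-r$, we have $G(w-\delta/2)\le(7/9)^N\le\eta/(8A)$, because $N\ge B_1s\ell$. The hypothesis now gives $EG(W_0)\le EG(W_1)/2+\eta/8$. Thus
$$EG(W_1)-EG(W_0)\ge3\eta/8. \tag{A.2}$$

*Step 2: reducing the bandwidth.* We use the random walk form of the Newman–Rivlin approximation (Sachdeva and Vishnoi, 2014). If $S_N$ is a sum of $N$ independent random signs, then $x^N=E\,\mathsf T_{|S_N|}(x)$. Set
$$q(x)=E\{\mathsf T_{|S_N|}(x)1(|S_N|\le k)\}.$$
By Hoeffding's inequality, on $[-1,1]$,
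$$|q(x)-x^N|\le2e^{-k^2/(2N)}\le2e^{-B_2^2s\ell/(4B_1)}\le\eta/16.$$
So by (A.2), $\widetilde G=q\circ z$ satisfies $E\widetilde G(W_1)-E\widetilde G(W_0)\ge\eta/4$.

For real $x$ and $j\le k$, we have $|\mathsf T_j'(x)|\le\{4\max(1,|x|)\}^k$. Also $\|z'\|_2^2\le\sup z'\int z'\le4/(\omega r^2)$. By (A.1),
$$\|\widetilde G'\|_2\le\Big(\frac{20}{\omega r}\Big)^k\Big(\frac4{\omega r^2}\Big)^{1/2}\le e^{CH(T)}.$$
The function $\widetilde G'$ is entire of exponential type at most $k\omega\le T$. By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-T,T]$.

Let $\Phi(w)=P(W_0\le w)-P(W_1\le w)$. The Fourier transform of $F_0-F_1$ is $\varphi\widehat\Phi$. Integration by parts and Plancherel's theorem give
$$\frac\eta4\le\int\widetilde G'\Phi\le\|\widetilde G'\|_2\Big(\frac1{2\pi}\int_{-T}^T|\widehat\Phi|^2\Big)^{1/2}\le\frac{e^{CH(T)}\|F_1-F_0\|_2}{\varphi_*(T)}.$$
This proves the lemma. ∎

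**Proof of Theorem 1.** Take intervals $I_1,I_0\subset[0,1]$ of length $\delta/(4L)$ that contain a maximizer and a minimizer of $f_j$, respectively. Let $a_i$ be the tent function of height one with base $I_i$. Then $Ea_i(X_j)\ge c\delta$ and $\|a_i'\|_2\le C\delta^{-1/2}$.

Let $P^{(i)}$ be the model reweighted by $a_i(X_j)/Ea_i(X_j)$. Let $W_i$ have the law of $\sum_l\{f_l(X_l)-\max f_l\}$ under $P^{(i)}$. These variables lie in $[-Ls,0]$.

We check the hypotheses of Lemma 1. For $x\in I_1$ and $x'\in I_0$, we have $f_j(x)-f_j(x')\ge\delta/2$. Comparing the conditional laws of the other predictors gives $EG(W_0)\le\Gamma^2EG(W_1-\delta/2)$. Next, reveal $X_j$ and then the other active predictors one at a time. Each of their components is within $\delta$ of its maximum with conditional probability at least $\delta/(L\Gamma)$. Hence $P(W_1\ge-s\delta)\ge\delta^{3s}$.

Lemma 1 shows that the distribution functions $F_i$ of $Y$ under $P^{(i)}$ satisfy $\|F_1-F_0\|_2\ge e^{-C\mathcal H}$. Put $a=a_1/Ea_1(X_j)-a_0/Ea_0(X_j)$. Then
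$$F_1(y)-F_0(y)=\operatorname{cov}\{a(X_j),1(Y\le y)\}=-\int a'(x)\Delta_j(x,y)\,dx.$$
By (2.2) and the Cauchy–Schwarz inequality, $\|F_1-F_0\|_2\le C\delta^{-3/2}\operatorname{dcov}(X_j,Y)$. ∎

### A.2 Proof of Theorem 2

We mask $f_1$ with $m$ copies of one function $h$. Take $m=s-1$ if $s>8d$, and $m=1$ otherwise, so that $m\asymp s$. The aim is to shift the law of their sum by $-f_1(X_1)$, almost exactly, while changing its density by only a small factor.

*Step 1: the masking function.* Let $\theta=M\delta$, where the large constant $M$ is fixed in Step 4. Put $\beta=\theta^{1/d}$ and $q=8d$. Define $h(1/2)=0$ and
$$h'(x)=c_0\Big[\theta\sum_{z\in\{0,1/3,2/3,1\}}\{\beta^2+(x-z)^2\}^{-1/2}+\{(x-\tfrac13)(\tfrac23-x)\}_+^{q}\Big].$$
Since $\theta\beta^{-d}=1$, a small constant $c_0=c_0(d,L)$ makes $h$ satisfy (C2).

For uniform $U$, let $\lambda$ be the density of $h(U)$. It is symmetric on $J=[-\alpha,\alpha]$, where $\alpha=h(1)\asymp1$, and $\lambda(h(x))=1/h'(x)$. Choose $u=C_1\theta\ell\ge3\theta$ so that the first term of $h'$ has integral at most $u/2$. The following properties hold with constants free of $M$.

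- (P1) On $J$, $\lambda\ge1/L$ and $|(\log\lambda)'|\le C/\theta$.
- (P2) Within distance $2\theta$ of either end of $J$, $\lambda\le C\beta/\theta$.
- (P3) The function $h$ maps $[0,1/3]$ into $[-\alpha,-\alpha+u]$.
- (P4) At a point of $J$ whose distance from the nearer end is $y\ge u$, $\lambda\ge c\theta^{1/q}/y$.

For (P1) we need $|h''|\le C(h')^2/\theta$. Each function $\{\beta^2+(x-z)^2\}^{-1/2}$ has derivative bounded by its own square, which handles the first term of $h'$. For the second, let $v$ be the distance from $x\in[1/3,2/3]$ to $\{1/3,2/3\}$. That term is of order $v^q$, and its derivative is $O(v^{q-1})$. If $v\ge\beta$, then $(h')^2\ge c(\theta/v)v^q$. If $v\le\beta$, then $(h')^2\ge c\theta^2/\beta^2\ge c\theta v^{q-1}$. This proves (P1).

Property (P2) follows from (P1) and $h'(0)\ge c_0\theta/\beta$. Property (P3) follows from the choice of $u$. For (P4), suppose $x\le1/2$ and $y=h(x)-h(0)\ge u$. Then $v=x-1/3>0$ and $y\asymp v^{q+1}$. Hence $h'(x)\le C(\theta/v+v^q)\le Cy/v$, and $v\ge c\theta^{1/q}$.

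*Step 2: the part of the law that can be shifted.* Let $\chi$ vanish outside $J$ and within $\theta$ of its ends. Let it equal one on the part of $J$ at distance at least $2\theta$ from the ends, and be linear in between. Put $\nu=\chi\lambda$ and $\rho=\lambda-\nu$. By (P1) and (P2),
$$\|\rho\|_1\le C\beta,\qquad|\nu(w+a)-\nu(w)|\le(C/M)\lambda(w)\quad\text{for }|a|\le\delta,\ w\in\mathbb R.$$
Write the convolution power $\Lambda=\lambda^{*m}$ as $V+Q$, where
$$V=\sum_{i\ge m/2}\binom mi\nu^{*i}*\rho^{*(m-i)}.$$
Then $\|Q\|_1\le2^m(C\beta)^{m/2}$. In each term of $V$, apply the shift to one factor $\nu$. Since $\binom mi\le2\binom{m-1}{i-1}$ for $i\ge m/2$, this gives
$$|V(w+a)-V(w)|\le(2C/M)\Lambda(w). \tag{A.3}$$
It remains to imitate $Q_a=Q(\cdot+a)-Q$.

*Step 3: local moment matching.* Fix $r\in[mu,\ m\alpha/2]$, and set
$$k=\lfloor c_1\ell\sqrt{mr/u}\rfloor\ge1,\qquad c_1=1/(100d).$$
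We claim that for each $w$ in the support of $Q_a$ there is a function $\kappa_w$, supported within $3r$ of $w$, such that
$$\int\kappa_w(v)\mathsf P(v)\,dv=\mathsf P(w)\ \text{ for polynomials $\mathsf P$ of degree}\le k,\qquad|\kappa_w|\le\beta^{-m/4}\Lambda. \tag{A.4}$$
The formulas below are jointly measurable in $(w,v)$.

For an interval $I$ of length $r$, let $p_i$ be its orthonormal Legendre polynomials. The kernel $\mathcal K_k^I(w,v)=\sum_{i\le k}p_i(w)p_i(v)1(v\in I)$ reproduces polynomials of degree at most $k$ at every real $w$. On $I$ we have $|p_i|\le\sqrt{(2i+1)/r}$. Chebyshev's bound on the growth of a polynomial outside an interval therefore gives
$$|\mathcal K^I_k(w,v)|\le\frac{(k+1)^2}r\exp\{2k\sqrt{\operatorname{dist}(w,I)/r}\}. \tag{A.5}$$

Suppose first that $m\ge8d$. We show that
$$\Lambda\ge c\,3^{-m}/m\quad\text{on }J_m=[-m(\alpha-u),\ m(\alpha-u)].$$
Take $m-1$ independent copies of $h(U/3)$. Let $S_l$ be their sum after reversing the signs of the first $l$. By (P3), the intervals $[S_l-\alpha,S_l+\alpha]$, $0\le l\le m-1$, cover $J_m$. So for each $w\in J_m$, some $l$ has $P(|w-S_l|\le\alpha)\ge1/m$. The law $\lambda^{*(m-1)}$ dominates $3^{-(m-1)}$ times the law of $S_l$. Since $\lambda\ge1/L$ on $J$, the bound follows.

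Every $w$ in the support of $Q_a$ is within $2mu$ of $J_m$. Let $I\subset J_m$ be the interval of length $r$ whose center is closest to $w$, and take $\kappa_w=\mathcal K^I_k(w,\cdot)$. By (A.5),
$$|\kappa_w|\le Cm^23^m\ell\,\delta^{-1-3c_1m}\Lambda.$$
Since $1+3c_1m\le0.155\,m/d$, this proves (A.4).

Now suppose that $m=1$. Then $w$ is within $3\theta$ of one end of $J$. Let $y$ be the signed distance from that end, measured inward, and let $I=\{u\le y\le u+r\}$. Put
$$j=\lceil\sqrt{r/u}\rceil,\qquad x=1-\frac{2(y-u)}r,\qquad \mathsf F=\frac{1-\mathsf T_j(x)}{j^2(1-x)}.$$
Then $\mathsf F$ is a polynomial of degree $j-1$. It is at least one for $y\le u$, and in particular at $w$. On $I$,
$$0\le\mathsf F\le\min\{1,\ u/(y-u)\}\le2u/y.$$
Take $\kappa_w(v)=\mathsf F(v)\mathcal K^I_{k+j}(w,v)/\mathsf F(w)$, which reproduces polynomials of degree at most $k$. With $\xi=(k+j+1)\sqrt{u/r}\le c_1\ell+3$, (A.5) and (P4) give, on $I$,
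$$|\kappa_w|\le2\xi^2e^{3\xi}/y\le C\ell^2\delta^{-3c_1}\theta^{-1/q}\lambda.$$
Since $3c_1+1/q=0.155/d$, (A.4) holds in this case too.

*Step 4: the model.* Put
$$\widetilde Q_a=\int\kappa_wQ_a(w)\,dw,\qquad D_a=\widetilde Q_a-Q_a.$$
We have $\beta^{-m/4}\|Q_a\|_1\le\beta^{m/5}$. Thus $|\widetilde Q_a|\le\beta^{m/5}\Lambda$ and $\|D_a\|_1\le\delta^{cs}$. By (A.4), the moments of $D_a$ of orders $0,\dots,k$ vanish. Define
$$\Lambda_a=\Lambda(\cdot+a)+D_a=\Lambda+\{V(\cdot+a)-V\}+\widetilde Q_a.$$
This function integrates to one. By (A.3), we can fix $M$ and then $\delta_0$ so that
$$|\Lambda_a-\Lambda|\le\frac{\Gamma-1}{\Gamma+1}\Lambda.$$

Let $f_1(x)=\delta(x-1/2)$, let $f_2=\dots=f_{m+1}=h$, and let the other components vanish. Set
$$g(\mathbf x)=\Lambda_a(w)/\Lambda(w),\qquad a=f_1(x_1),\quad w=\sum_{l=2}^{m+1}h(x_l),$$
with $g=1$ where $\Lambda(w)=0$. Then $g$ is a density, $\sup g/\inf g\le\Gamma$, and (i) holds.

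Given $X_1$, the regression function has density $\Lambda+D_a(\cdot-a)$. This density has mean zero, so $E(Y\mid X_1)=0$. By exchangeability, each $h(X_l)$ is also centered.

*Step 5: the choice of $r$.* Fix $T>0$. Expand $e^{itv}$ about $v=w$ and use (A.4). For $|t|\le T$ this gives
$$|\widehat D_a(t)|\le\beta^{m/5}\Big(\frac{3eTr}{k+1}\Big)^{k+1},\qquad\text{where }k+1\ge cK\sqrt{mr}.$$
Take $r=m\min\{\alpha/2,\ (c_2K/T)^2\}$ with $c_2$ small. The ratio in parentheses is then at most $\min(e^{-1},CT/K)$, and $k+1\ge csK\min(1,K/T)$. Hence
$$|\widehat D_a(t)|\le e^{-cH(T)}\quad\text{for }|t|\le T. \tag{A.6}$$
If this value of $r$ is below $mu$, take $r=mu$ instead. In that case $T\ge c/\delta$ and $H(T)\le Cs\ell$, so (A.6) follows from $\|D_a\|_1\le\delta^{cs}$.

If $\mathcal H>2s\ell$, choose $T$ with $H(T)=\mathcal H/2$. By (2.3) and the monotonicity of $|\varphi|$, we then have $|\varphi(t)|\le e^{-\mathcal H/2}$ for $|t|\ge T$. If $\mathcal H\le2s\ell$, take any $T$ and use the bound on $\|D_a\|_1$. In both cases,
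$$\sup_{a,t}|\varphi(t)\widehat D_a(t)|\le\gamma:=e^{-c\mathcal H}.$$

*Step 6: the distances.* Let $E_a$ be the distribution function of the convolution of $D_a(\cdot-a)$ with the error law. Then
$$\Delta_1(x,y)=\int_0^1\{1(x'\le x)-x\}E_{f_1(x')}(y)\,dx'.$$
Also $|\widehat D_a(t)|\le Cs|t|\,\|D_a\|_1\le|t|$. Therefore
$$\operatorname{dcov}^2(X_1,Y)\le4\sup_a\|E_a\|_2^2\le\frac2\pi\int\min(1,\gamma^2/t^2)\,dt\le3\gamma,$$
which proves (ii).

If $\varphi$ is integrable, then $E_a$ has a density $e_a$ with $\|e_a\|_2^2\le\gamma\|\varphi\|_1$. Apply the Cauchy–Schwarz inequality on $|y|\le Cs+\gamma^{-1/2}$, and Chebyshev's inequality for $\varepsilon$ outside this interval. Since $s\le\gamma^{-1/2}$, we obtain $\|e_a\|_1\le C_\varphi\gamma^{1/4}$. This proves (iii). ∎

### A.3 Proof of Theorem 3

(i) Write $v_j=\operatorname{dcov}(X_j,Y)$ and $u_j=\operatorname{dcov}(X_j,X_j)$. By (2.2) and the bounds on the marginal densities, $c\le u_j\le1$.

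Fix $(x,y)$, and apply (C3)(b) with $h_j=\Delta_j(x,y)1(X_j\le x)$. The Cauchy–Schwarz inequality gives $\sum_j\Delta_j^2(x,y)\le(\Gamma/4)\operatorname{var}\{1(Y\le y)\}$. Integrating,
$$\sum_jv_j^2\le\Gamma E|Y|\le Cs. \tag{A.7}$$

Regard $\xi_j(x)=1(X_j\le x)$ and $\psi(y)=1(Y\le y)-1(0\le y)$ as random elements of $L^2[0,1]$ and $L^2(\mathbb R)$. Then $\|\xi_j\|_2\le1$, $\|\psi\|_2^2=|Y|$, and
$$\Delta_j=E(\xi_j\otimes\psi)-E\xi_j\otimes E\psi.$$
Symmetrize the sample mean of $\xi_j\otimes\psi$ and condition on the data. The norm of the symmetrized mean has expectation at most $n^{-1}(\sum_i|Y_i|)^{1/2}$. By the bounded differences inequality, it is sub-Gaussian on the same scale. The other sample means, including that of $\xi_j\otimes\xi_j$, are treated in the same way. The maximal inequality for sub-Gaussian variables yields
$$E\max_j(|\widehat v_j-v_j|+|\widehat u_j-u_j|)\le C\sqrt{s\log(2p)/n}. \tag{A.8}$$

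Let $v=e^{-C\mathcal H}$ be the bound in Theorem 1. Suppose that the maximum in (A.8) is below a sufficiently small constant times $v$. Then every $j\in\mathcal D_\delta$ has $\widehat v_j^2/\widehat u_j\ge v^2/8$. Conversely, every index with a score this large has $v_j\ge cv$. By (A.7), there are at most $Cs/v^2$ such indices. All of them are retained if $\widehat s\ge Cs/v^2$. Markov's inequality and (A.8) complete the proof.

(ii) If index 1 is selected, it is among the top $\widehat s$ of the indices $1,s+1,\dots,p$. When $(X_1,Y)$ has law $P_0$, the scores of these indices are exchangeable. The event then has probability at most $\widehat s/(p-s+1)$. By Theorem 2(iii), passing to the true law changes this probability by at most $C_\varphi ne^{-c\mathcal H}$. ∎

### A.4 Proof of Theorem 4

Consider one of the two fits, and condition on its screening half. Let $N=n/2$, and let $\mathbf P$ be the projection matrix of the fit, of rank $k\le\widehat sd_n$. We may assume $k\le N/2$.

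A function satisfying (C2) is uniformly within $Cd_n^{-d}$ of a spline (De Boor, 1978). Hence $(\mathbf I-\mathbf P)\mathbf Y=(\mathbf I-\mathbf P)(\boldsymbol\varepsilon+\mathbf e)$, where $\mathbf e$ depends only on the design and
$$\max_i|e_i|\le b_n:=\sum_{j\notin\widehat{\mathcal D}}\operatorname{osc}(f_j)+Csd_n^{-d}.$$
The resulting estimate satisfies
$$(N-k)(\widehat\sigma^2-\sigma^2)=\sum_{i=1}^N(\varepsilon_i^2-\sigma^2)-(\boldsymbol\varepsilon^T\mathbf P\boldsymbol\varepsilon-k\sigma^2)+2\mathbf e^T(\mathbf I-\mathbf P)\boldsymbol\varepsilon+\mathbf e^T(\mathbf I-\mathbf P)\mathbf e. \tag{A.9}$$
Given the design, the second and third terms have mean zero. Their variances are at most $2kE\varepsilon^4$ and $4\sigma^2Nb_n^2$. The last term is at most $Nb_n^2$.

(i) Here $\mathcal H$ is bounded. By Theorem 3(i), all active predictors are retained with probability tending to one. On that event $b_n^2=o(n^{-1/2})$, so the last three terms of (A.9) are $o_p(\sqrt n)$. Average the two fits and apply the central limit theorem.

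(ii) By (A.9), $E|\widehat\sigma^2-\sigma^2|=O(n^{-1/2}+Eb_n^2)$. Take $\delta=t\delta_n$ with $t$ large. By (3.2), $e^{C\mathcal H}\le n^{\tau/4}$. Theorem 3(i) then gives $\mathcal D_\delta\subset\widehat{\mathcal D}$ except with probability $O(n^{-\tau/4})$. Since $b_n$ is bounded, $Eb_n^2=O(\delta_n^2)$.

For the lower bound, use the model of Theorem 2 with $\delta=t\delta_n$ and $t$ small. By (3.2) and Theorem 3(ii), $P(1\notin\widehat{\mathcal D})\ge1/2$ for large $n$. Condition on $\widehat{\mathcal D}$ and on the selected predictors in the refitting half. Then $\mathbf P$ is fixed and the responses are independent. The conditional mean of $\widehat\sigma^2$ is therefore at least
$$\frac1{N-k}\sum_i(1-P_{ii})\operatorname{var}(Y_i\mid\mathbf x_{i,\widehat{\mathcal D}})\ge\sigma^2+\frac{\delta^2}{12\Gamma}1(1\notin\widehat{\mathcal D}).$$
The inequality holds because $X_1$ has conditional density at least $1/\Gamma$ given all other predictors. Both fits, and hence their average, have bias at least $\delta^2/(24\Gamma)$. ∎

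### A.5 Proof of Theorem 5

In this proof the constants may depend on $s$.

For the lower bound, take normal errors and $\delta=t\delta_n$ with $t$ small. By (3.2), the two models in Theorem 2(iii) give laws for the $n$ pairs whose total variation distance tends to zero. Their first components differ by $\delta/2$ in the supremum norm. Le Cam's two-point inequality gives the bound.

For the upper bound, consider two models, the second marked by tildes. With $\xi_1$ and $\psi$ as in A.3, put
$$\varrho=\|E\xi_1-\widetilde E\xi_1\|_2+\|E(\xi_1\otimes\psi)-\widetilde E(\xi_1\otimes\psi)\|_2.$$
We claim that
$$\operatorname{osc}(f_1-\widetilde f_1)\ge\delta\quad\Longrightarrow\quad\varrho\ge\exp(-C\delta^{-1/2}\ell^{3/2}). \tag{A.10}$$

Take intervals $I_1,I_0$ of length $\delta/(8L)$ containing a maximizer and a minimizer of $f_1-\widetilde f_1$. Reweight both models by the tents $a_i$, as in A.1. Let $Z_i$ and $\widetilde Z_i$ be independent variables with the resulting laws of the regression functions. Let $F_i$ and $\widetilde F_i$ be the resulting distribution functions of $Y$. Put
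$$W_1=Z_1+\widetilde Z_0-w_*,\qquad W_0=Z_0+\widetilde Z_1-w_*,$$
where $w_*$ is the essential supremum of $Z_1+\widetilde Z_0$.

The two first components contribute at least $\delta/2$ more to $W_1$ than to $W_0$. Hence both variables lie in $[-2Ls,0]$, and $EG(W_0)\le\Gamma^4EG(W_1-\delta/2)$. Requiring every other component to be within $\delta/2$ of its maximum gives
$$P(W_1\ge-s\delta)\ge\{\delta/(2L\Gamma)\}^{2s}\ge\delta^{3s}.$$
Apply Lemma 1 with the error $\varepsilon+\widetilde\varepsilon$ and $T=1/\bar\sigma$, for which $\varphi_*(T)\ge1/4$. Writing $*$ for convolution of distributions, we obtain
$$\exp(-C\delta^{-1/2}\ell^{3/2})\le\|F_1*\widetilde F_0-F_0*\widetilde F_1\|_2\le\|F_1-\widetilde F_1\|_2+\|F_0-\widetilde F_0\|_2.$$
On the other hand,
$$F_i(y)-1(0\le y)=\frac{\int a_i'(x)E\{\xi_1(x)\psi(y)\}\,dx}{\int a_i'(x)E\xi_1(x)\,dx},$$
and the denominator has absolute value at least $c\delta$. The same identity holds in the second model. Thus $\|F_i-\widetilde F_i\|_2\le C\delta^{-3}\varrho$, which proves (A.10).

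Choose a countable family of models that is dense for the pseudometric $\varrho$. Select its first member whose pair $\{E\xi_1,E(\xi_1\otimes\psi)\}$ is closest to the empirical pair, up to a tolerance $1/n$. Let $\widehat f_1$ be the first component of that member. Its distance from the true model satisfies $E\varrho=O(n^{-1/2})$.

For $\delta=t\delta_n$ with $t$ large, the bound in (A.10) exceeds $n^{-1/4}$. So $\operatorname{osc}(\widehat f_1-f_1)\le t\delta_n$ except with probability $O(n^{-1/4})$. Each of the two components is centered in its own model, and therefore
$$\|\widehat f_1-f_1\|_\infty\le\operatorname{osc}(\widehat f_1-f_1)+L\varrho.$$
The oscillation is always at most $2L$, so the risk is $O(\delta_n)$. ∎
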